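# On estimation of the diagonal of a sparse precision matrix when the regression coefficients are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balmand and Dalalyan showed that, if the coefficients of all the nodewise regressions are known, the symmetry of a $p\times p$ precision matrix allows its diagonal to be estimated from $n$ Gaussian observations with average quadratic risk of order $K/(np)$, where $K$ is the number of connected components of the graph. We remove the assumption that the coefficients are known. Only the ratios of the diagonal entries within the $K$ classes of some partition are given, so that nothing is given when $K=p$. For well-conditioned matrices of sparsity $s$ and $p\asymp n$, we attain the order $K/(np)$ as long as $s\le n^{1/2}K^{1/4}$, up to logarithms. This range cannot be enlarged by a power of $n$ uniformly in $p/n$. For $K=p$, the known range of root-$n$ estimation is thus extended from $s\approx n^{1/2}$ to $s\approx n^{3/4}$. More generally, for $K=p$ and $p/n\to\infty$, the minimax risk is $1/n+\min(s^2,p)/n^2+(s/n)^4$ up to a factor $n^{o(1)}$, outside an explicit band of dimensions in which we prove only the lower bound.

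## 1. Introduction

The diagonal of a precision matrix is needed to convert regression coefficients into an estimate of the matrix itself, and therefore plays a part in most methods for fitting Gaussian graphical models. Let the rows of an $n\times p$ matrix $X$ be independent with distribution $\mathcal N_p(0,\Sigma^*)$, and let $\Omega^*=(\omega^*_{ij})=(\Sigma^*)^{-1}$. The regression of the $j$th variable on the others has residual variance $\phi_j^*=1/\omega^*_{jj}$. Up to sign, its coefficients are $B^*_{ij}=\omega^*_{ij}/\omega^*_{jj}$.

Balmand and Dalalyan (2015) compared several estimators of $\phi^*$. Their main theoretical result (Proposition 3 and the discussion following it) concerns the symmetry-enforced maximum likelihood estimator. If $B^*$ is known, this estimator has risk $2\phi_j^{*2}/(np_c)$ at a node $j$ whose connected component has size $p_c$. Averaged over the nodes of a graph with $K$ components, the risk is of order $K/(np)$. We call this the oracle rate. In their experiments, the gain over the usual residual variance estimator disappears once $B^*$ is estimated.

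For unknown $B^*$, the best guarantee we know of is that of the residual variance of the square-root Lasso (Sun and Zhang, 2012; Ren et al., 2015). At sparsity $s$, its squared error is of order $1/n+(s\log p/n)^2$. Ren et al. proved that this is optimal for a single entry when $p\ge s^\nu$ with $\nu>2$. Higher-order corrections can reduce the bias (Robins et al., 2008), and Chang and Kuchibhotla (2026) apply them to precision matrices. A direct bound on their remainder needs a pilot estimator that is accurate in operator norm, and the available rate $s\sqrt{\log p/n}$ is useless beyond $s\approx\sqrt n$. Without sparsity, related regression functionals have minimax rates slower than root-$n$ when $p>n$ (Kong and Valiant, 2018; Lu, 2026).

The oracle uses $B^*$ for two purposes. It computes the residuals, and it finds the ratios $\phi^*_j/\phi^*_i=B^*_{ij}/B^*_{ji}$ along the edges. We keep only the second kind of information, and make it optional. A partition $\mathscr C$ of the nodes into $K$ classes is fixed, and the ratios $\phi_i^*/\phi_j^*$ are given within each class. The case $K=1$ covers, for instance, models with equal conditional variances. The case $K=p$ is the usual problem with no side information.

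Our main result, Proposition 2, gives an estimator satisfying
$$
\frac1p\,\mathbf E\|\hat\phi-\phi^*\|_2^2\le C\Big\{\frac K{np}\Big(\frac pn\Big)^2+\Big(\frac sn\Big)^4\log^7p\Big\},\qquad p\ge n .
$$
Proposition 4 shows that the fourth power is unavoidable. For $n\le p\le Cn$, and ignoring logarithms, the conditions under which the oracle rate is guaranteed compare as follows.

| Classes | Oracle rate | Earlier condition | Present condition |
|---|---|---|---|
| $K=1$ | $1/(np)$ | $B^*$ known | ratios known, $s\le n^{1/2}$ |
| general $K$ | $K/(np)$ | $B^*$ known | ratios known, $s\le n^{1/2}K^{1/4}$ |
| $K=p$ | $1/n$ | $s\le n^{1/2}$ | $s\le n^{3/4}$ |

## 2. Notation and preliminaries on coded tests

### 2.1. Notation

We write $[p]=\{1,\dots,p\}$ and $\langle A,A'\rangle=\operatorname{trace}(A^\top A')$. The Frobenius, operator and entrywise maximum norms are $\|A\|_F$, $\|A\|$ and $\|A\|_\infty$, and the singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The $j$th column of $A$ is $A_{\bullet,j}$. For $J\subset[p]$, the matrix $A_J$ is obtained by setting the columns outside $J$ to zero, and $A$ is *supported on* $J$ if $A=A_J$.

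Fix $M>1$ and put $L=\log p$, $\lambda=\sqrt{L/n}$ and $\delta=\lambda\sqrt s$. We use the capped-$\ell_1$ class of Ren et al. (2015),
$$
\Theta_s=\Big\{\Omega:\ M^{-1}I\preceq\Omega\preceq MI,\ \ \max_j\sum_i\min(1,|\omega_{ij}|/\lambda)\le s\Big\}.
$$
It contains every matrix with this spectrum whose graph has maximal degree at most $s-1$. The risk of an estimator and the minimax risk are
$$
\mathcal R(\hat\phi)=\sup_{\Omega^*\in\Theta_s}\frac1p\,\mathbf E\|\hat\phi-\phi^*\|_2^2,\qquad \mathcal R^*=\inf_{\hat\phi}\mathcal R(\hat\phi).
$$
Estimators may depend on $X$, $s$, $M$ and the given ratios. A class $c\in\mathscr C$ has size $p_c$. The marginal variances are not assumed known. An unknown mean can be removed by an orthogonal transformation, at the cost of one observation.

Throughout, $p\ge n\ge2$, $s\ge2$ and $sL\le c_0n$, where $c_0=c_0(M)$ is small. In particular $n$ is large. Constants $C,c>0$ depend only on $M$ unless stated otherwise.

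### 2.2. Preliminaries

Split the data into six subsamples of size $N=\lfloor n/6\rfloor$, with second-moment matrices $S_0,\dots,S_5$.

**Localization.** Let $\Omega_0$ minimize $\|S_0\Omega-I\|_\infty$ over $\Theta_s$. Then, with probability at least $1-Cp^{-3}$, every column $v$ of $\Omega_0-\Omega^*$ satisfies
$$
\|v\|_2\le C_0\delta,\qquad \|v\|_1\le C_0s\lambda. \tag{1}
$$
The argument is standard. Bernstein's inequality gives $\|S_0\Omega^*-I\|_\infty\le C\lambda$, so that $v^\top S_0v\le C\lambda\|v\|_1$. Separating the entries of $v$ at the level $\lambda$ gives $\|v\|_1\le\sqrt{2s}\|v\|_2+2s\lambda$. By Theorem 1 of Raskutti et al. (2010), with probability at least $1-Ce^{-cN}$, all vectors $v$ satisfy
$$
(v^\top S_0v)^{1/2}\ge\tfrac14(v^\top\Sigma^*v)^{1/2}-9\sqrt{ML/N}\,\|v\|_1 .
$$
Since $\delta^2\le c_0$ is small, these three inequalities imply (1).

Let $\mathcal P$ be the set of $\Omega\in\Theta_s$ such that the columns of $\Omega_0-\Omega$ satisfy (1). Set $a=2C_0s\lambda$, so that $a\le p$ and $a^2L=4C_0^2n\delta^4$. Let $\mathcal B$ be the convex set of $p\times p$ matrices of operator norm at most $M$ whose rows and columns have $\ell_1$-norm at most $a$. If $\Omega,\Omega'\in\mathcal P$, then $(\Omega-\Omega')_J\in\mathcal B$ for every $J$.

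**Tests indexed by a code.** A *code* is a countable family of matrices with prefix-free binary descriptions. The length $\ell(W)$ of the shortest description of $W$ satisfies $\sum_We^{-\ell(W)}\le1$. We use these lengths to weight a union bound, as in Barron and Cover (1991).

Let $W^\flat$ be the matrix $(W+W^\top)/2$ with its eigenvalues of modulus larger than $1/(4M)$ replaced by zero. For a code $\mathcal W$, let $\operatorname{Fit}(S,\mathcal W)$ be a measurable minimizer, over the compact set $\mathcal P$, of the lower semicontinuous function
$$
\Omega\mapsto\sup_{W\in\mathcal W}\big\{|\langle S-\Omega^{-1},W^\flat\rangle|-2M^2\|W\|_F^2-\ell(W)/N\big\}.
$$

**Lemma 1.** *Let $\mathcal W$ and $\mathcal P\ni\Omega^*$ be fixed, and let $S$ be computed from $N$ observations. With probability at least $1-2p^{-3}$, the matrix $\Omega=\operatorname{Fit}(S,\mathcal W)$ satisfies*
$$
\langle\Sigma^*-\Omega^{-1},W\rangle\le C\Big(\|W\|_F^2+\frac{\ell(W)+L}n\Big)\quad\text{for all }W\in\mathcal W. \tag{2}
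$$

*Proof.* For a standard Gaussian $g$ and $|x|\le1/4$, we have $\mathbf Ee^{x(g^2-1)}\le e^{2x^2}$. Hence
$$
\mathbf E\exp(\pm N\langle S-\Sigma^*,W^\flat\rangle)\le\exp(2NM^2\|W\|_F^2).
$$
By the union bound, with the stated probability the criterion is at most $3L/N$ at $\Omega^*$, and therefore also at $\Omega$. The triangle inequality gives (2) with $W^\flat$ on the left. The discarded eigenvalues have total modulus at most $4M\|W\|_F^2$, and $\|\Sigma^*-\Omega^{-1}\|\le M$. This gives (2). ∎

**Random rounding.** Since (2) holds for all $W$ at once, it may be averaged over any finitely supported distribution on $\mathcal W$, even one that depends on the data and on $\Omega^*$. We write $\mathbf E'$ for such averages.

The following device is a form of Maurey's empirical method (Pisier, 1981). Given $\Omega\in\mathcal P$ and $J\subset[p]$, round each entry in the rows $J$ of $\Omega-\Omega_0$ to an adjacent multiple of $1/a$, independently and without bias. Set the other rows to zero, add $\Omega_0$, and call the result $\Omega^{J}$.

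An entry $x$ is rounded with variance at most $|x|/a$ and expected modulus $|x|$. We describe the integer matrix $a(\Omega^J-\Omega_0)$ as a list of signed unit entries, using $O(L)$ bits for each. Therefore, for $T$ supported on $J$,
$$
\mathbf E'[T\Omega^J]=T\Omega,\qquad \mathbf E'\|T\Omega^J\|_F^2\le(M^2+1)\|T\|_F^2,\qquad \mathbf E'\ell(\Omega^J)\le C(1+n|J|\delta^4). \tag{3}
$$

**From tests to singular values.** The next lemma is deterministic. It uses the encoding of angles by random hyperplanes (Goemans and Williamson, 1995; Charikar, 2002).

**Lemma 2.** *There is a code $\mathcal T$, depending only on $p$, with the following property. Let $C_1=C_1(M)$ be a constant and let $Z\in2\mathcal B$ be supported on $J$. If*
$$
\langle Z,T\rangle\le C_1\big(\|T\|_F^2+\ell(T)/n+|J|\delta^4\big)
$$
*for all $T\in\mathcal T$ supported on $J$, then $\sigma_i(Z)^4\le C|J|\delta^4/i$ for all $i$.*

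*Proof.* Let $b=\lceil20L\rceil$. A description consists of:

- a list of rows $k$, each with an integer $d_k\ge1$, a number $\alpha_k$ and a string of $bd_k$ signs;
- a list of columns $j$, each with a number $\beta_j$ and a string of $b\max_kd_k$ signs.

The numbers $\alpha_k,\beta_j$ belong to $p^{-8}\mathbb Z\cap[0,1]$. For a listed row and column, let $f_{kj}$ be the proportion of disagreements among their first $bd_k$ signs. Let $x_{kj}$ be $\cos(\pi f_{kj})$ soft-thresholded at $d_k^{-1/2}$, and set $T_{kj}=\alpha_k\beta_jx_{kj}$. All other entries are zero.

We may assume that $C_1\ge M$. Fix $i\le|J|$ and put $\sigma=\sigma_i(Z)$. The claim is trivial if $\sigma<1/p$, so assume otherwise. Note that $\sigma\le2\min(a,M)$.

Let $U,V\in\mathbb R^{p\times i}$ contain the first $i$ left and right singular vectors of $Z$, and denote their rows by $u_k$ and $v_j$. The matrix $P=UV^\top$ is supported on $J$, with $\|P\|_F^2=i$ and $\langle Z,P\rangle\ge i\sigma$. Let $r_k$ be the $\ell_1$-norm of the $k$th row of $Z$, and define
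$$
h=288a/\sigma^2,\qquad d_k=\lfloor hr_k\rfloor,\qquad\theta=\sigma/(4C_1)\le1.
$$
List the columns in $J$ and the rows with $d_k\ge1$. Obtain $\alpha_k$ and $\beta_j$ by rounding down $\theta\|u_k\|_2$ and $\|v_j\|_2$. For the strings, take the signs of $\langle u_k,g_t\rangle$ and $\langle v_j,g_t\rangle$, where $g_1,g_2,\dots$ are independent standard Gaussian vectors.

For nonzero $u_k$ and $v_j$, two corresponding signs disagree with probability $\angle(u_k,v_j)/\pi$. By Hoeffding's inequality, $\cos(\pi f_{kj})$ is within $d_k^{-1/2}$ of the cosine of this angle, except with probability $2p^{-4}$. Fix a realization for which this holds for all pairs. Then $|T_{kj}|\le\theta|P_{kj}|$ and, whenever $r_k>0$,
$$
|T_{kj}-\theta P_{kj}|\le\frac{3\theta\|u_k\|_2\|v_j\|_2}{\sqrt{hr_k}}+2p^{-8}.
$$
This is also true for the unlisted rows, since $hr_k<1$ for them. By the Cauchy–Schwarz inequality,
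$$
\sum_{k:\,r_k>0}\sum_j|Z_{kj}|\frac{\|u_k\|_2\|v_j\|_2}{\sqrt{r_k}}\le\Big(\sum_k\|u_k\|_2^2\Big)^{1/2}\Big(2a\sum_j\|v_j\|_2^2\Big)^{1/2}=i\sqrt{2a}.
$$
Hence $|\langle Z,T-\theta P\rangle|\le\theta i\sigma/4+4p^{-6}\le\theta i\sigma/2$. It follows that $\langle Z,T\rangle\ge\theta i\sigma/2$, while $\|T\|_F^2\le\theta^2i$.

We also have $\sum_kd_k\le2ah|J|$, $\max_kd_k\le2ah$ and $ah\ge1$. Thus $\ell(T)\le Cah|J|L\le Cn|J|\delta^4/\sigma^2$. The hypothesis now gives
$$
\frac{i\sigma^2}{16C_1}\le C|J|\delta^4(\sigma^{-2}+1).
$$
Multiplying by $\sigma^2\le4M^2$ proves the claim. ∎

Finally, von Neumann's trace inequality gives $\|AZ\|_F^2\le\sum_i\sigma_i(A)^2\sigma_i(Z)^2$. Consequently, if $\sigma_i(A)^4\le Cp\delta^4/i$ and $\sigma_i(Z)^4\le C|J|\delta^4/i$ for all $i$, then
$$
\|AZ\|_F^2\le CL\delta^4\sqrt{p|J|}. \tag{4}
$$

## 3. Three estimators of $\phi^*$

The three estimators are corrections of order one, two and three of the same pilot.

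### 3.1. The pilot estimator

Let $\mathcal A$ be the code of all matrices $\Omega_0+a^{-1}G$ with $G$ integer, described as above. Let $\mathcal W_1$ consist of the products $A^\top TA'$ with $A,A'\in\mathcal A$ and $T\in\mathcal T$, described by concatenation. Define
$$
\Omega_1=\operatorname{Fit}(S_1,\mathcal W_1),\qquad\Sigma_1=\Omega_1^{-1}.
$$

Put $\langle A,A'\rangle_\circ=\langle\Sigma_1A,A'\rangle$, and let $\Pi$ be the projection onto $\mathcal B$ in the associated norm $\|\cdot\|_\circ$. This norm is separable across columns, and $\mathcal B$ is stable under setting columns to zero. Therefore $\Pi$ preserves the property of being supported on $J$.

With $\eta=1/(4M^2)$, let $\mathcal H\subset\mathcal B$ be the set of matrices reached from $0$ by finitely many moves
$$
H\mapsto(1-\eta)H\qquad\text{or}\qquad H\mapsto\Pi(H+\Omega_1T),\quad T\in\mathcal T .
$$
These moves cost $2$ and $2+\ell(T)$ bits, and stopping costs $2$ bits. Let $\mathcal W_2$ be the union of $\mathcal W_1$ and $\{HA:H\in\mathcal H,\ A\in\mathcal A\}$, with one extra bit to distinguish the two families. The pilot is
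$$
\hat\Omega=\operatorname{Fit}(S_2,\mathcal W_2).
$$

**Proposition 1.** *Let $E=\hat\Omega-\Omega^*$ and $q_j=\|E\Sigma^*E_{\bullet,j}\|_2^2$. With probability at least $1-Cp^{-3}$, we have $\max_j\|E_{\bullet,j}\|_2\le C\delta$ and*
$$
\sum_{j\in J}q_j\le CL\big(\delta^4\sqrt{p|J|}+1/n\big)\quad\text{for all }J\subset[p]. \tag{5}
$$

The numbers $q_j$ will bound the bias of the third-order estimator. Since $\|E\|$ need not be small, the direct bound is only $q_j\le C\delta^2$. Inequality (5) implies that their root mean square is nearly of order $\delta^4$. The case $J=[p]$ alone would control only their mean, which is not enough for the quadratic loss. This is the reason for the second fit.

*Proof.* We work on the event where (1) holds and (2) holds for both fits, Lemma 1 being applied conditionally on the earlier subsamples. The first claim follows from $\hat\Omega,\Omega^*\in\mathcal P$.

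Let $\Omega$ be either $\Omega_1$ or $\hat\Omega$, and let $T\in\mathcal T$. Average (2) over $W=A^\top TA'$, where $A$ and $A'$ are independent roundings of all the rows of $\Omega^*$ and $\Omega$. Using (3) and $L/n\le p\delta^4$, we get
$$
\langle\Omega-\Omega^*,T\rangle=\langle\Sigma^*-\Omega^{-1},\Omega^*T\Omega\rangle\le C\big(\|T\|_F^2+\ell(T)/n+p\delta^4\big).
$$
Lemma 2 and the identity $\Sigma^*-\Sigma_1=\Sigma^*(\Omega_1-\Omega^*)\Sigma_1$ yield
$$
\sigma_i(E\Sigma^*)^4+\sigma_i(\Sigma^*-\Sigma_1)^4\le Cp\delta^4/i. \tag{6}
$$

Now fix $J$, and let $H\in\mathcal H$ be supported on $J$. Average (2) over $W=\kappa H\hat\Omega^J$, where $\kappa$ is a fixed power of $1-\eta$. The left side becomes
$$
\kappa\langle\Sigma^*-\hat\Omega^{-1},H\hat\Omega\rangle=\kappa\langle\Sigma^*E_J,H\rangle,
$$
and the quadratic term on the right is at most $C\kappa^2\|H\|_F^2$. Choosing $\kappa=\kappa(M)$ small enough, we obtain
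$$
\langle\Sigma^*E_J,H\rangle\le\frac{\|H\|_F^2}{4M}+C_2\Big(\frac{\ell(H)+L}n+|J|\delta^4\Big). \tag{7}
$$

We next split $E_J$ into a part with a short description and a part that passes all the tests, in the spirit of Frieze and Kannan (1999). Set $Q=2C_2/\eta$. Among the elements of $\mathcal H$ supported on $J$, choose $H$ minimizing
$$
\|E_J-H\|_\circ^2+Q\ell(H)/n .
$$
A minimizer exists because there are finitely many descriptions of bounded length. Let $Z=E_J-H\in2\mathcal B$.

Compare $H$ with $\Pi(H+\Omega_1T)$, where $T\in\mathcal T$ is supported on $J$. Since $E_J\in\mathcal B$ and $\Pi$ is nonexpansive,
$$
2\langle Z,T\rangle\le M\|T\|_F^2+3Q\ell(T)/n .
$$
Lemma 2 gives $\sigma_i(Z)^4\le C|J|\delta^4/i$. By (4) and (6),
$$
\|E\Sigma^*Z\|_F^2+\|(\Sigma^*-\Sigma_1)Z\|_F^2\le CL\delta^4\sqrt{p|J|}. \tag{8}
$$

It remains to show that $H$ is small. Comparing $H$ with $(1-\eta)H$ and with $0$ gives
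$$
2\langle Z,H\rangle_\circ\ge-\eta\|H\|_\circ^2-\frac{2Q}{\eta n},\qquad 2\langle Z,H\rangle_\circ\ge-\|H\|_\circ^2+\frac{Q(\ell(H)-2)}n .
$$
Add these with weights $1-\eta$ and $\eta$, and use $\|H\|_\circ^2\le M\|H\|_F^2$. The result is
$$
\langle Z,H\rangle_\circ\ge-\frac{\|H\|_F^2}{4M}+\frac{C_2\ell(H)}n-\frac Cn .
$$
Consequently,
$$
\begin{aligned}
\langle\Sigma^*E_J,H\rangle&=\langle\Sigma^*H,H\rangle+\langle Z,H\rangle_\circ+\langle(\Sigma^*-\Sigma_1)Z,H\rangle\\
&\ge\frac{\|H\|_F^2}{2M}+\frac{C_2\ell(H)}n-\frac Cn-M\|(\Sigma^*-\Sigma_1)Z\|_F^2 .
\end{aligned}
$$
When this is combined with (7), the terms in $\ell(H)$ cancel. In view of (8), we get $\|H\|_F^2\le CL(\delta^4\sqrt{p|J|}+1/n)$. Finally,
$$
\sum_{j\in J}q_j=\|E\Sigma^*E_J\|_F^2\le2\|E\Sigma^*Z\|_F^2+2M^4\|H\|_F^2,
$$
which proves (5). ∎

### 3.2. Bias correction and pooling

We estimate the first terms of the Neumann series of $\Omega^*$ around $\hat\Omega$ without bias, following the principle of Robins et al. (2008). Let $R_i=I-S_{2+i}\hat\Omega$ and, for $m\in\{1,2,3\}$,
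$$
\tilde\Omega_m=\hat\Omega\Big(I+\sum_{k=1}^mR_1\cdots R_k\Big).
$$
We then pool within classes, as the symmetry-enforced estimator does. For $j\in c$, put
$$
\tilde\omega_j=\frac1{p_c}\sum_{i\in c}\frac{\phi_i^*}{\phi_j^*}\,(\tilde\Omega_m)_{ii}.
$$
The estimator $\hat\phi^{(m)}_j$ is the reciprocal of the projection of $\tilde\omega_j$ onto $[1/M,M]$.

**Proposition 2.** *For every partition into $K$ classes,*
$$
\begin{aligned}
\mathcal R(\hat\phi^{(1)})&\le C\Big\{\frac K{np}+\Big(\frac{sL}n\Big)^2\Big\},\\
\mathcal R(\hat\phi^{(2)})&\le C\Big\{\frac K{np}\cdot\frac pn+L\Big(\frac{sL}n\Big)^3\Big\},\\
\mathcal R(\hat\phi^{(3)})&\le C\Big\{\frac K{np}\Big(\frac pn\Big)^2+L^3\Big(\frac{sL}n\Big)^4\Big\}.
\end{aligned}
$$
*If $K=1$, the same bounds hold for $\mathbf E(\hat\phi_j^{(m)}-\phi_j^*)^2$, for every $j$.*

For $K=p$, the first bound is the known rate. The third bound extends the result of Balmand and Dalalyan. If $p\le\gamma n$ for a fixed $\gamma$, then
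$$
s\le n^{1/2}K^{1/4}L^{-7/4}\quad\Longrightarrow\quad\mathcal R(\hat\phi^{(3)})\le C(M,\gamma)\,\frac K{np}. \tag{9}
$$
Neither the graph nor $B^*$ is used, and no lower bound on the strength of the edges is needed.

*Proof.* Condition on $S_0,S_1,S_2$ and assume the event of Proposition 1. Its complement contributes $O(p^{-3})$ to the risk, since the estimators are bounded.

Each $R_i$ has mean $R=-\Sigma^*E$, and $\hat\Omega=\Omega^*(I-R)$. The bias of $\tilde\Omega_m$ is therefore
$$
-\Omega^*R^{m+1}=(-1)^mE(\Sigma^*E)^m .
$$
Denote its diagonal entries by $b_j$. For $m=1,2,3$, we have respectively
$$
|b_j|\le C\delta^2,\qquad|b_j|\le C\delta\sqrt{q_j},\qquad|b_j|\le Mq_j .
$$
By (5), $\sum_jq_j\le CLp\delta^4$, and the $k$th largest $q_j$ is at most $CL\{\delta^4\sqrt{p/k}+1/(nk)\}$. In the three cases, $\sum_jb_j^2$ is thus at most
$$
Cp\delta^4,\qquad CLp\delta^6,\qquad C(L^3p\delta^8+L^2/n^2).
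$$
The ratios $\phi_i^*/\phi_j^*$ are bounded by $M^2$. By Jensen's inequality, the same bounds hold for the sum of the squared biases of the $\tilde\omega_j$.

For the variance, write $\tilde\omega_j=\operatorname{trace}(D\tilde\Omega_m)$, with $D$ diagonal and $\|D\|_F^2\le M^4/p_c$. Let $\Xi_i=S_{2+i}-\Sigma^*$. The centered variable $\tilde\omega_j-\mathbf E\tilde\omega_j$ is a sum of boundedly many terms of the form
$$
\operatorname{trace}(A_0\Xi_{i_1}A_1\cdots A_{k-1}\Xi_{i_k}),\qquad1\le i_1<\dots<i_k\le m,
$$
where the $A_l$ are fixed, $\|A_0\|_F\le C\|D\|_F$, and $\|A_l\|\le C$ for $l\ge1$.

For a fixed matrix $A$, we have $\mathbf E[\operatorname{trace}(A\Xi_i)^2]\le2M^2\|A\|_F^2/N$. Moreover, $\mathbf E\,\Xi_i^2=(\Sigma^{*2}+\Sigma^*\operatorname{trace}\Sigma^*)/N$, so that $\mathbf E\|A\Xi_i\|_F^2\le C(p/n)\|A\|_F^2$. Integrating the independent factors from right to left gives
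$$
\operatorname{Var}(\tilde\omega_j)\le\frac C{np_c}\Big(\frac pn\Big)^{m-1}.
$$
These variances sum to at most $C(K/n)(p/n)^{m-1}$. For $m=3$, this bound also dominates $L^2/n^2$.

The map from $\tilde\omega_j$ to $\hat\phi_j^{(m)}$ is $M^2$-Lipschitz, which proves the three bounds. If $K=1$, the ratio $\tilde\omega_j/\omega^*_{jj}$ does not depend on $j$, and the last claim follows. ∎

## 4. Minimax evaluation

In this section, $p\le n^{A_0}$ for a fixed $A_0$, $s\le n/L^2$, and $n$ is sufficiently large. Constants may also depend on $A_0$.

### 4.1. The oracle term and the quadratic term

**Proposition 3.** *For every partition, $\mathcal R^*\ge cK/(np)$. If $K=p$, then also*
$$
\mathcal R^*\ge c\,\frac{\min(s^2,p)}{n^2}\log^2\Big(e+\frac p{s^2}\Big).
$$
*Both bounds remain true on the subclass of graphs of maximal degree at most $s-1$.*

Hence, if $K=p$ and $s\le p^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathcal R^*\asymp1/n+(sL/n)^2$. In this regime no estimator of $B^*$, and no use of symmetry, improves the worst-case order of the residual variance. The proof places a version of the single-row perturbation of Ren et al. (2015) at many rows at once, as in the lower bounds of Cai et al. (2016).

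*Proof.* For the first bound, take $\Omega^*$ diagonal. Independently for each class $c$, let the common value of $\phi_j^*$ on $c$ be $1$ or $1+c'/\sqrt{np_c}$ with equal probabilities, where $c'>0$ is small. The ratios carry no information, and the Kullback–Leibler divergence between the two choices is bounded. Each $j\in c$ thus has Bayes risk at least of order $1/(np_c)$.

For the second bound, set $k=\min(s,\sqrt p)/2$. If $k<L^2$, the first bound suffices. Otherwise let $\epsilon^2=c_1\log(1+p/k^2)/n$, with $c_1$ small.

*The prior.* For $j\le p/2$, draw independent fair bits $\tau_j$ and independent vectors $z_j$ supported on $\{i>p/2\}$. The coordinates of $z_j$ on this set are independent, equal to $\pm1$ with probability $k/(2p)$ each, and zero otherwise. Let $A$ be the symmetric matrix with $A_{ji}=A_{ij}=\epsilon\tau_jz_{ji}$ for $j\le p/2<i$, and all other entries zero.

Let $\mathcal E$ be the event that all degrees are at most $k$, each $z_j$ has at least $k/4$ nonzero entries, and $\|A\|\le C\sqrt{c_1}\le1/2$. The scalar and matrix Bernstein inequalities give $\mathbf P(\mathcal E)\to1$. On $\mathcal E$, set
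$$
\Omega^*=D^{1/2}(I+A)D^{1/2},\qquad D=\operatorname{diag}\big((I+A)^{-1}\big).
$$
This matrix belongs to $\Theta_s$ when $c_1$ is small.

Fix $j\le p/2$, and let $\Gamma$ be $I+A$ with its $j$th row and column removed. Then $\phi_j^*=1-\tau_j\epsilon^2z_j^\top\Gamma^{-1}z_j$. On $\mathcal E$, this equals $1$ if $\tau_j=0$ and is at most $1-k\epsilon^2/8$ if $\tau_j=1$. It is enough to show that every test of $\tau_j$ errs on $\mathcal E$ with probability bounded away from zero.

*Conditioning.* Fix $(\tau_i,z_i)$ for all $i\ne j$. Let $\mathcal Z$ be the set of $z$ such that $(\tau_j,z_j)=(1,z)$ realizes $\mathcal E$ and $\|\Gamma^{-1}z\|_\infty\le2$. For these $z$, the pair $(0,z)$ also realizes $\mathcal E$.

On $\mathcal E$, the rows of $\Gamma^{-1}-I$ have squared norm at most $4k\epsilon^2\le4c_1/L$. Hoeffding's inequality then gives $\mathbf P(z_j\in\mathcal Z)\to1$. With probability tending to one, $\mathcal Z$ therefore has conditional probability at least $1/2$. Assume this, and condition also on $z_j\in\mathcal Z$.

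Multiply each variable $i\ne j$ by the known number $(\Gamma^{-1})_{ii}^{1/2}$. Let $Y\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,\Gamma^{-1})$ be independent. By block inversion, one observation is distributed as $(Y,\xi)$ if $\tau_j=0$, and as $(Y,\Lambda(\xi-Yg))$ if $\tau_j=1$. Here $\Lambda$ is diagonal and
$$
g=\epsilon\,(\phi_j^*)^{-1/2}\,\Gamma^{-1}z_j,\qquad\Lambda_{ii}^{-2}=1+g_i^2/(\Gamma^{-1})_{ii}.
$$
We have $\|\Lambda-I\|_F^2\le C\|g\|_\infty^2\|g\|_2^2\le Ck\epsilon^4$. By Pinsker's inequality, replacing $\Lambda$ by $I$ changes the law of the sample by at most $C\sqrt{nk\epsilon^4}\le Cc_1$ in total variation.

*The second moment.* Make this replacement and condition on the $n$ values of $Y$. With probability tending to one, their sum of squares is at most $2n$. Put $\mu=4n\epsilon^2$. Since $\phi_j^*\ge1/2$, the second moment of the mixture likelihood ratio is at most $\mathbf E\exp(\mu|z^\top h|)$, where $h=\Gamma^{-1}z'$ and $z,z'$ are independent draws conditioned on $\mathcal Z$.

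Removing the conditioning on $z$ costs a factor $2$. Using $\|h\|_\infty\le2$, $\|h\|_2^2\le4k$ and $c_1\le1/8$, we bound the second moment by
$$
4\sup_h\exp\Big\{\frac kp\sum_i(\cosh\mu h_i-1)\Big\}\le4\exp\Big\{\frac{k^2}p(e^{2\mu}-1)\Big\}\le4e .
$$
The testing error is then at least an absolute constant, which exceeds twice the loss $Cc_1$ when $c_1$ is small. Thus each $j\le p/2$ has Bayes risk at least $c(k\epsilon^2)^2$. ∎

### 4.2. The quartic term

**Proposition 4.** *For every $\varepsilon>0$ there are $\gamma,c>0$, depending also on $\varepsilon$, such that the following holds for $p\ge\gamma n$ and $n$ large. For every partition,*
$$
\mathcal R^*\ge c\,n^{-\varepsilon}\frac{s^4}{n^2p^2}.
$$
*If $K=p$, then $\mathcal R^*\ge c\,n^{-\varepsilon}(s/n)^4$.*

For $p=\lceil\gamma n\rceil$ and $s\ge n^{1/2+\varepsilon}K^{1/4}$, this gives $\mathcal R^*\ge cn^{3\varepsilon}K/(np)$. So the condition in (9) cannot be weakened by a power of $n$ for all $\gamma$.

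Spiked priors with matching moments were used for dense regression by Kong and Valiant (2018) and Lu (2026). The point here is that, because of cancellations, about $s^2/n$ dense spikes of constant strength fit inside $\Theta_s$. Together they shift every diagonal entry.

*Proof.* We first work in a dimension $d$ with $\gamma n\le d\le p$, keeping the value of $\lambda$.

*Two priors.* Let $t_0=t_0(M)\le1/8$ be small and let $q=\lceil\varepsilon'\log n\rceil$. Put weights $2^{1-q}\binom qi$ at the points $it_0/q$, $0\le i\le q$. The even and the odd indices define probability measures $\nu_0$ and $\nu_1$ whose moments of order less than $q$ agree.

The function $\theta(t)=t/(1-t)$ has $q$th derivative at least $q!$ on $[0,t_0]$. By the mean value theorem for finite differences,
$$
\Delta:=\Big|\int\theta\,d(\nu_0-\nu_1)\Big|\ge2^{1-q}(t_0/q)^qq!\ge\Big(\frac{t_0}{2e}\Big)^q\ge cn^{-\varepsilon/4},
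$$
provided $\varepsilon'=\varepsilon'(\varepsilon,M)$ is small.

Let $r=\lfloor c_2s^2/n\rfloor\le n$, with $c_2$ small. Under hypothesis $b\in\{0,1\}$, draw independent $t_i\sim\nu_b$ and independent $v_i$ uniform on $\{\pm d^{-1/2}\}^d$, and set
$$
\Omega^*=I+\sum_{i=1}^r\theta(t_i)\,v_iv_i^\top .
$$
With probability tending to one, $\|\sum_iv_iv_i^\top\|\le C$ and all off-diagonal entries are at most $C\sqrt{rL}/d$ in modulus, where $C$ is absolute. The spectrum then lies in $[1,M]$, and each capped column sum is at most $1+C\sqrt{rn}\le s$. So both priors give mass $1-o(1)$ to the class.

All diagonal entries equal $1+d^{-1}\sum_i\theta(t_i)$, so the ratios carry no information. We may assume that $r\Delta^2$ exceeds a large constant. Otherwise $s^2/n\le Cn^{\varepsilon/2}$, and both claims follow from the first bound of Proposition 3. By Chebyshev's inequality, the common diagonal entry then lies, with probability at least $0.9$ under each prior, in one of two corresponding intervals at distance $r\Delta/(2d)$.

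*Changing one spike.* We change the laws of $t_1,\dots,t_r$ from $\nu_0$ to $\nu_1$ one at a time. At each step, condition on the other spikes. They define a covariance matrix $I-G$ with $0\preceq G\preceq I$ and $\operatorname{rank}G\le n$. For the remaining spike $(t,v)$, put $u=(I-G)^{1/2}v$ and $x=v^\top Gv$. After whitening by $I-G$, the covariance of an observation is
$$
I-g\,uu^\top,\qquad g=\frac t{1-tx}.
$$
Let $\zeta=3n/d\le1$. Since $\mathbf Ex\le n/d$, the Hanson–Wright inequality gives $\mathbf P(x>\zeta)\le2e^{-cn}$.

Relative to the standard Gaussian law, the likelihood ratios of two such samples have inner product $(1-gg'\langle u,u'\rangle^2)^{-n/2}$. Accordingly, the Hermite expansion of the likelihood ratio is $\sum_kg^k\Psi_k(u)$, where
$$
\langle\Psi_k(u),\Psi_l(u')\rangle_{L^2}=\mathbb 1(k=l)\,a_k\langle u,u'\rangle^{2k},\qquad a_k=\binom{n/2+k-1}k .
$$
For independent $u,u'$, Khintchine's inequality gives $\mathbf E\langle u,u'\rangle^{2k}\le2^kk!/d^k$, and we always have $|\langle u,u'\rangle|\le1$. Hence $a_k\mathbf E\langle u,u'\rangle^{2k}$ is at most $\zeta^k$ for $k\le n$, and at most $4^k$ for $k>n$.

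For $k\ge1$, expand $g^k=\sum_{i\ge0}\binom{k+i-1}it^{k+i}x^i$. The terms with $k+i<q$ have the same integral under $\nu_0$ and $\nu_1$. For $x\le\zeta$, it follows that
$$
\Big|\int g^k\,d(\nu_0-\nu_1)\Big|\le\zeta^{(q-k)_+}\sum_{i\ge0}(2t_0)^{k+i}\le2\cdot4^{-k}\zeta^{(q-k)_+}.
$$
The kernels $\langle u,u'\rangle^{2k}$ are nonnegative. Therefore the difference of the two mixture likelihood ratios, restricted to $x\le\zeta$, has squared $L^2$-norm at most
$$
4\sum_{k\le n}16^{-k}\zeta^{2(q-k)_++k}+4\sum_{k>n}4^{-k}\le C(\zeta^q+4^{-n}).
$$
Choose $\gamma$ so large that $(3/\gamma)^q\le n^{-4}$. Each step then costs $O(n^{-2})$ in total variation, and the $r$ steps cost $O(1/n)$.

*Conclusion.* Conditioning the priors on the class changes these estimates by $o(1)$. The two hypotheses cannot be distinguished, so each $\phi_j^*$ has Bayes risk at least
$$
c\,(r\Delta/d)^2\ge c\,n^{-\varepsilon}s^4/(n^2d^2).
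$$
Taking $d=p$ proves the first claim. For the second, take $d=\lceil\gamma n\rceil$ and a block-diagonal matrix with $\lfloor p/d\rfloor$ independent blocks, completed by the identity. Each block has its own hypothesis and is conditioned on the class. The blocks cover at least half of the coordinates. ∎

### 4.3. Comparison of the bounds

**Proposition 5.** *Let $K=p$, $p=n^{\alpha+o(1)}$ and $s=n^{\beta+o(1)}$, with $\alpha\ge1$, $0\le\beta<1$ and $p/n\to\infty$. Then*
$$
\mathcal R^*\ge n^{-o(1)}\Big\{\frac1n+\frac{\min(s^2,p)}{n^2}+\Big(\frac sn\Big)^4\Big\}.
$$
*The reverse inequality holds up to a factor $n^{o(1)}$, except possibly when*
$$
\max(1,\,2\beta-\tfrac12)<\alpha<3\beta-1. \tag{10}
$$
*In all cases, $\mathcal R^*=n^{-1+o(1)}$ if and only if either $\beta\le1/2$, or $\alpha=1$ and $\beta\le3/4$.*

*Proof.* The lower bound combines Propositions 3 and 4. If $\alpha\ge3\beta-1$, then $(s/n)^3\le n^{o(1)}p/n^2$, and the better of $\hat\phi^{(1)}$ and $\hat\phi^{(2)}$ attains it. If $\alpha\le\max(1,2\beta-1/2)$, then $p^2/n^3\le n^{o(1)}\{1/n+(s/n)^4\}$, and $\hat\phi^{(3)}$ attains it. The lower bound equals $n^{-1+o(1)}$ exactly in the two listed cases, and neither of them meets (10). ∎

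## 5. Conclusion

For sparse, well-conditioned precision matrices with $p\asymp n$, the order of the risk of the symmetry-enforced estimator can be reached without knowing the regression coefficients. The sparsity up to which this is possible has been determined in the exponent. Without side information, the whole diagonal can be estimated at the root-$n$ rate, in average squared error, up to $s\approx n^{3/4}$. Beyond that point a term $(s/n)^4$ appears in the minimax risk.

The results have several limitations. They recover the order of the oracle risk, but not its constant. The pilot uses $s$ and $M$ and is defined by an exhaustive search, so no claim of computational efficiency is made. The upper bounds and Proposition 3 apply to graphs of maximal degree at most $s-1$, whereas Proposition 4 uses the approximately sparse matrices allowed by $\Theta_s$. Finally, in the band (10) the upper and lower bounds do not match, and the minimax exponent remains open there.
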